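# Optimal Second-Order Rates for Block Separable Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing the sum of a known convex function and a block separable convex function with Lipschitz Hessian, whose blocks have a fixed size $d$. We count only evaluations of the blocks and their first two derivatives, and we ask for rates that do not depend on the number of blocks. Without a bound on $d$, the optimal rate after $k$ evaluations is $k^{-7/2}$. We show that every fixed block size admits a strictly faster rate, and we determine it up to logarithmic factors. It is $k^{-7/2-6/(d-2)}$ for $d\ge4$ and $k^{-10}$ for $d=3$, while for $d\le2$ a polylogarithmic number of evaluations suffices. One deterministic method attains all these bounds. The matching lower bounds hold for randomized methods, on instances with exponentially many blocks. The auxiliary computations of the method are not counted, and the constants depend on $d$.

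## 1 Introduction

This paper determines the oracle complexity of the problem

$$\min_{x\in Q}\;F(x):=g(x)+\phi(x)+\psi(x),\tag{1}$$

where $Q\subseteq\mathbb R^N$ is closed and convex, all three functions are convex, and $\phi$ has Lipschitz Hessian. The data $g,\psi,Q$ are known, as happens when $g$ is a given quadratic and $\psi$ is a regularizer. The function $\phi$ is accessed through a second-order oracle.

### 1.1 Block Structure

Following Doikov & Richtárik (2018), we split $x$ into $n$ blocks $x_i\in\mathbb R^{N_i}$ and assume that

$$\phi(x)=\sum_{i=1}^n\phi_i(x_i).$$

We study the regime in which $n$ is arbitrarily large and $N_i\le d$ for a fixed $d$. For example, in the constrained formulation of empirical risk minimization, $n$ is the number of examples and $d$ is the number of predictions per example. The blocks may be coupled arbitrarily through $g$ and $Q$.

Separability makes second-order information cheap to compute. We ask whether it also makes that information more useful, and by how much.

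### 1.2 Related Work

The cubic Newton method has rate $O(k^{-2})$ (Nesterov & Polyak, 2006). Doikov & Richtárik (2018) introduced a randomized block version for (1), which has the same rate when $g$ is quadratic and all blocks are updated. Hanzely et al. (2020) analyzed subspace versions without separability.

The acceleration scheme of Monteiro & Svaiter (2013), sharpened by Kovalev & Gasnikov (2022) and Carmon et al. (2022), gives $O(k^{-7/2})$. This is optimal for a single large block (Arjevani et al., 2019), and up to logarithms it remains so for randomized methods (Garg et al., 2021). Recent optimal bounds for finite sums (Tsedenov & Kovalev, 2026) and lazy Hessians (Zhang et al., 2026) keep the corresponding dependence $\varepsilon^{-2/7}$ on the accuracy. We know of no better exponent for (1) that is independent of $n$.

Small blocks have been exploited in bounds that depend on $n$. Hochbaum & Shanthikumar (1990) treat scalar blocks under linear constraints. Dong et al. (2022) minimize sums of low-dimensional convex functions with a nearly linear number of sequential subgradient queries. Their combination of an entropic barrier with cuts in individual blocks is the closest precursor of our Section 4.3.

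### 1.3 Contributions

A *pass* evaluates every $\phi_i$, with its gradient and Hessian, at one point. For $d\ge3$ define

$$\alpha_d:=3+\frac6{d-2}+\max\Big\{\frac12,\frac1{d-2}\Big\}.$$

| $d$ | 3 | 4 | 5 | 6 | 8 | 14 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\alpha_d$ | 10 | 6.5 | 5.5 | 5 | 4.5 | 4 | 3.5 |

Let $H$ be the Lipschitz constant of the Hessians and let $D$ bound the initial distance to a solution.

- For $d\ge3$, a deterministic method reaches error $\tilde O(HD^3k^{-\alpha_d})$ in $k$ passes. For $d\le2$, it reaches error $\varepsilon$ in $O(\log^6(2HD^3/\varepsilon))$ passes, without strong convexity (Theorem 1). These bounds contain no dependence on $n$, not even a logarithmic one.
- If the method may choose minibatches of $\tau\ge(HD^3/\varepsilon)^2$ blocks, then $\tilde O\big(n/\tau+(HD^3/\varepsilon)^{2/7}\big)$ minibatches suffice (Theorem 2). Thus $n/\tau$ enters additively.
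- For every $d\ge3$, no randomized method achieves an exponent larger than $\alpha_d$ uniformly in $n$, even with derivatives of all orders (Theorem 3).

The method has three stages. It first learns the level sets of each block to relative accuracy $\theta$, up to a constant dilation, using about $\theta^{-(d-2)/2}$ passes. It then generates $T$ trial points so that the model of any given block fails only polylogarithmically often. Finally it averages these points. The remaining displacement errors have relative size about $\theta/T$, and the Lipschitz Hessian makes their cost cubic. An additional cancellation removes the largest errors and produces the exceptional exponent at $d=3$.

### 1.4 Contents

Section 2 fixes the assumptions. Section 3 gives two lemmas about a single block. Section 4 describes the method, and Section 5 states the complexity results and their limitations. All proofs are in the appendix.

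## 2 Assumptions

All norms are Euclidean or spectral. Constants in $O(\cdot)$ depend only on $d$, and $\tilde O(\cdot)$ also hides powers of logarithms of $k$ or $HD^3/\varepsilon$.

**Assumption 1 (Blocks).** Each $\phi_i:\mathbb R^{N_i}\to\mathbb R$ is convex, $N_i\le d$, and $\|\nabla^2\phi_i(x)-\nabla^2\phi_i(y)\|\le H\|x-y\|$ for all $x,y$.

**Assumption 2 (Known part).** The function $g+\psi$ is closed, proper and convex. It is known to the method, together with $Q$, $H$, a point $x^0$ and a number $D$. Problem (1) has a solution $x^*$ with finite value $F^*$ and $\|x^*-x^0\|\le D$.

**Assumption 3 (Oracle).** A query to block $i$ at any point of $\mathbb R^{N_i}$ returns the value, gradient and Hessian of $\phi_i$. A pass queries each block at most once, simultaneously. Computations with known data are exact and free.

## 3 Models of a Single Block

The first lemma contains what we need from the Lipschitz Hessian.

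**Lemma 1.** Let $f\ge0$ have $1$-Lipschitz Hessian, and let $f-r\|\cdot\|^2$ be convex for some $r>0$. Then

$$f(-v)\le3f(0)+f(2v)+\|v\|^3\quad\text{for all }v.\tag{2}$$

Moreover, one query at $0$ determines a convex function $m^0$ with $0\le m^0\le f$ and $m^0(0)=f(0)$, such that

$$f(th)-f(0)\le t\big(m^0(h)-f(0)+r\|h\|^2\big)\quad\text{if }0\le t\le1,\ \|th\|\le r.\tag{3}$$

Approximating a $d$-dimensional convex body to accuracy $\theta$ takes $O(\theta^{-(d-1)/2})$ halfspaces (Dudley, 1974; Bronshtein & Ivanov, 1975). Allowing a constant dilation saves one dimension, because Dudley's construction then needs to be applied only to a few hyperplane sections.

**Lemma 2.** Let $d\ge2$ and $\theta,\gamma\in(0,\frac12]$. Let $X\ni0$ be a known compact convex set of dimension at most $d$. Let $f$ be convex and differentiable, with $f\le c$ on $\gamma X$ for a known number $c$. With

$$O\big(\theta^{-(d-2)/2}\log^2(1/\theta)+\log(1/\gamma)\big)$$

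queries one can find a maximum $m$ of tangent planes of $f$, and a polytope $Z\subseteq X\cap\{f\le c\}$, such that

$$X\cap\{m\le c\}\subseteq\kappa(Z-\theta Z).$$

Here $\kappa\ge1$ depends only on $d$.

## 4 Algorithm

Assume $d\ge2$, since the case $d=1$ is contained in $d=2$. Rescale so that $H=D=1$ and $x^0=0$, and let $\varepsilon\le1$. Let $G$ equal $g+\psi$ on $Q\cap\{\|x\|\le1\}$ and $+\infty$ elsewhere. Add $\frac\varepsilon2\|x_i\|^2$ to each $\phi_i$, keeping the same notation. It now suffices to minimize $G+\phi$ to accuracy $\varepsilon/2$.

The parameters are $\theta\in(0,\frac12]$ and an integer $T\ge2$. Set

$$r=\frac{\varepsilon}{400},\qquad\gamma=\frac r4,\qquad R=\Big\lceil\log_2\frac2\gamma\Big\rceil,\qquad\Lambda=\log\frac T{\theta\varepsilon}.$$

### 4.1 Epochs

The method keeps a point $z\in\operatorname{dom}G$ and affine functions $\ell_i\le\phi_i$. With $\ell(x)=\sum_i\ell_i(x_i)$, the *gap* is

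$$\Delta:=(G+\phi)(z)-\min(G+\ell).$$

It bounds the error of $z$. An epoch starts with $\Delta>\varepsilon/2$ and uses the shifted functions

$$f_i(h_i)=(\phi_i-\ell_i)(z_i+h_i),\qquad\bar G(h)=(G+\ell)(z+h)-\min(G+\ell).$$

They are nonnegative, and $\bar G+\sum_if_i$ is the shifted objective up to a constant. We have $\|h\|\le2$ on $\operatorname{dom}\bar G$. Writing $b_i=f_i(0)$, we also have

$$\bar G(0)+\sum_ib_i=\Delta.\tag{4}$$

### 4.2 Learning

Start from the models $m_i^0$ of Lemma 1. We build models $m_i^0\le m_i^1\le\dots\le m_i^R\le f_i$ and the compact convex sets

$$\mathcal S_j=\Big\{h:\ \bar G(h)+\sum_im_i^j(h_i)\le\Delta\Big\}\ni0.$$

Put $E_0=r^2\Delta$. At step $j$, for every block $i$ and every level $E\in\{E_0,2E_0,4E_0,\dots\}$ with $E\le10\Delta$, apply Lemma 2 to $f_i$ with $c=b_i+E$ and

$$X=\{h_i:h\in\mathcal S_{j-1}\}\cap\{m_i^{j-1}\le b_i+E\}\cap\{\Delta\|\cdot\|^2\le E\}.$$

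The hypothesis holds because (3) gives $f_i\le b_i+\gamma(E+rE/\Delta)\le c$ on $\gamma X$. Let $m_i^j$ be the maximum of $m_i^{j-1}$ and the new tangent planes. All blocks are processed in parallel, so learning takes $O(\Lambda^4\theta^{-(d-2)/2})$ passes.

Choosing a level $E\in[s,2s)$ gives the following property.

> **(P)** Let $1\le j\le R$, $h\in\mathcal S_j$, $\|h_i\|>r$ and $m_i^j(h_i)+\Delta\|h_i\|^2\le s\le5\Delta$. Then $h_i=\kappa(a-\theta a')$ for known points $a,a'$. Each of them is the $i$-th block of a point of $\mathcal S_{j-1}$, has $f_i$-value at most $b_i+2s$, and has squared norm at most $2s/\Delta$.

### 4.3 Cutting

Start with $\hat m_i=m_i^R$ and weights $w_i=0$. Define

$$C_i=\{(h_i,t_i):\|h_i\|\le2,\ \hat m_i(h_i)\le t_i\le8\Delta\},$$

and let $C_i^0$ be the initial set. We use the entropic barrier (Bubeck & Eldan, 2015), normalized as

$$B_i(u)=\sup_y\Big\{\langle y,u\rangle-\log\frac{\int_{C_i}\exp\langle y,v\rangle\,dv}{\operatorname{vol}C_i^0}\Big\}\ge0.$$

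Also put

$$\operatorname{Ent}(s)=(s+E_0)\log(1+s/E_0)-s,\qquad\eta=\frac1{100\log(1+5/r^2)}.$$

In round $k=0,\dots,T-1$, find a minimizer $(h^k,t^k,s^k)$ and the optimal value $V_k$ of

$$\bar G(h)+\sum_it_i+\eta\sum_i\operatorname{Ent}(s_i)+\sum_{i:\,w_i>0}w_iB_i(h_i,t_i)\tag{5}$$

subject to $t_i\ge m_i^R(h_i)$ and $s_i\ge t_i+\Delta\|h_i\|^2$.

If $V_k>\Delta/2$, stop cutting. Otherwise query the blocks with $\|h_i^k\|>r$, of which there are at most $4/r^2$. Call such a block *bad* if $f_i(h_i^k)>t_i^k$. For each bad block, add the tangent plane at $h_i^k$ to $\hat m_i$ and update

$$w_i\leftarrow\max\Big\{w_0,\ \Big(1+\frac1{100\Gamma}\Big)w_i\Big\}.$$

The constants are

$$n_0=\frac{4T}{r^2},\qquad\beta=\frac1{200n_0},\qquad\Gamma=\log\frac4{\gamma^d\beta^{d+1}},\qquad w_0=\frac\Delta{100\Gamma n_0}.$$

The reweighting, in the spirit of Clarkson (1995), limits how often each block is bad. The entropy term limits the total size of the bad blocks.

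**Lemma 3.** If cutting stops early, then $\min(\bar G+\sum_i\hat m_i)\ge\Delta/4$. Otherwise, for a number $J=O(\Lambda^5)$ depending only on the parameters, every block is bad in at most $J$ rounds, and

$$\sum_k\ \sum_{i\text{ bad in round }k}s_i^k\le J\Delta.$$

### 4.4 Averaging

Suppose all $T$ rounds were completed, and put $\xi=J/T$. Keep the rounds in which every bad block has $s_i^k<2\xi\Delta$. By Lemma 3, at least $T/2$ rounds are kept.

We build a forest. A node $\nu$ of generation $j$ has a point $h^\nu\in\mathcal S_{R-j}$, a weight $\omega_\nu$, and a set of *defective* blocks, each with a *size*.

The roots form generation $0$. They are the kept points $h^k$, with equal weights summing to one. Their defective blocks are the bad ones, with sizes $s_i^k$.

For a node $\nu$ of generation $j<R$ and a defective block $i$ of size $s$, write $h_i^\nu=\kappa(a-\theta a')$ by (P). If $s>10\kappa\theta\Delta$, we *repair* the defect by creating a child. The child has weight $\kappa\theta\omega_\nu$ and a point $h'\in\mathcal S_{R-j-1}$ with $h_i'=a'$. In a weighted sum, its $i$-th block cancels the term containing $a'$.

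The defective blocks of this child are all $l\ne i$ with $\|h_l'\|>r$, with sizes $m_l^{R-j-1}(h_l')+\Delta\|h_l'\|^2$. The only exception is generation $R$, whose nodes have no defective blocks. No queries are needed to build the forest. Set

$$z^+=z+\frac14\sum_\nu\omega_\nu h^\nu.\tag{6}$$

**Lemma 4.** There is $c_d>0$ such that, if

$$\xi\le c_d\qquad\text{and}\qquad\theta^3\xi^3\sqrt{\min\{\theta,\xi\}}\le c_d\,\varepsilon,\tag{7}$$

then $(G+\phi)(z^+)\le(G+\phi)(z)-\Delta/16$.

> **Algorithm 1: Learn, Cut and Average**
>
> 1. Let $z$ minimize $G$ plus the quadratic Taylor model of $\phi$ at $0$. Let $\ell_i$ be the tangent plane of $\phi_i$ at $z_i$.
> 2. Make a pass at $z$ and compute $\Delta$. If $\Delta\le\varepsilon/2$, return $z$.
> 3. Run learning, and then cutting.
> 4. If cutting stopped early, choose affine $\ell_i'\le\hat m_i$ with $\min(\bar G+\sum_i\ell_i')=\min(\bar G+\sum_i\hat m_i)$, and add $\ell_i'(\cdot-z_i)$ to $\ell_i$. Otherwise replace $z$ by (6).
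> 5. Go to step 2.

The functions in step 4 exist by the subdifferential sum rule at a minimizer, since the $\hat m_i$ are finite and convex.

## 5 Convergence Results

We return to the original scaling and write $K=HD^3/\varepsilon\ge1$.

### 5.1 Upper Bounds

**Theorem 1.** Let Assumptions 1–3 hold. With suitable $\theta$ and $T$, Algorithm 1 returns $x\in Q$ with $F(x)-F^*\le\varepsilon$. The number of passes is

$$O\big(K^{1/\alpha_d}\log^6(2K)\big)\ \text{ if }d\ge3,\qquad O\big(\log^6(2K)\big)\ \text{ if }d\le2.$$

The cutting rounds query few blocks. Spending less on learning therefore gives a minibatch bound.

**Theorem 2.** Let Assumptions 1–3 hold. With $\theta=\frac12$ and suitable $T$, Algorithm 1 reaches accuracy $\varepsilon$ using $O(\log^5(2K))$ full passes and $O(K^{2/7}\log^6(2K))$ further passes, each of which queries $O(K^2)$ blocks. In particular, if $K^2\le\tau\le n$, it needs $\tilde O(n/\tau+K^{2/7})$ adaptively chosen minibatches of size $\tau$.

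### 5.2 Lower Bound

**Theorem 3.** For every $d\ge3$ there are $c,C>0$ with the following property. For all $k\ge1$ and $H,D>0$ there are a number $n$, a linear function $g$, a polytope $Q$, and a finite distribution of functions $\phi$, satisfying Assumptions 1 and 2 with $\psi=0$. Every randomized method that makes $k$ passes and returns $\hat x\in Q$ has

$$\mathbb P\Big(F(\hat x)-F^*\ge\frac{c\,HD^3}{k^{\alpha_d}\log^C(2k)}\Big)\ge\frac34.$$

This holds even if queries return derivatives of all orders. It also holds with $Q=\mathbb R^N$ and a known convex $g$ with Lipschitz gradient.

Theorems 1 and 3 determine the optimal exponent for every fixed $d\ge3$.

### 5.3 Implementation Issues and Limitations

These are results on oracle complexity. Algorithm 1 solves global auxiliary problems and computes centroids, and we make no claim about its running time. Its constants grow quickly with $d$. If $g$ is available only through an oracle, calls to that oracle are not counted.

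The instances in Theorem 3 have a number of blocks exponential in a power of $k$, and their coupling is not quadratic. Faster rates may therefore be possible if factors of $\log n$ are allowed, or for special couplings. We leave these questions open.

# Appendix

We use Grünbaum's inequality in the following form (Lovász & Vempala, 2007): under a log-concave probability density, a convex set that does not contain the barycenter has probability at most $1-1/e$.

## A Proof of Lemma 1

The third difference $f(2v)-3f(v)+3f(0)-f(-v)$ has absolute value at most $\|v\|^3$. Since $f(v)\ge0$, this gives (2).

Let $q$ be the quadratic Taylor model at $0$. For $\|y\|\le r$ put

$$a_y(h)=q(y)+\langle\nabla q(y),h-y\rangle-\tfrac12\|y\|^3.$$

We have $|f(y)-q(y)|\le\|y\|^3/6$ and $\|\nabla f(y)-\nabla q(y)\|\le\|y\|^2/2$. Strong convexity then gives

$$f(h)-a_y(h)\ge\tfrac13\|y\|^3-\tfrac12\|y\|^2\|h-y\|+r\|h-y\|^2\ge\tfrac13\|y\|^3-\frac{\|y\|^4}{16r}\ge0.$$

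Set $m^0=\max\{0,\sup_ya_y\}$. Then $m^0\le f$, and $f(y)\le m^0(y)+\|y\|^3$ for $\|y\|\le r$. Taking $y=th$ and using convexity of $m^0$ proves (3). ∎

## B Proof of Lemma 2

Work in the linear span of $X$, which we may assume is nonzero. Maintain $P=X\cap\{m\le c\}$, and let $Z$ be the convex hull of $0$ and the queried points with $f\le c$. A query at a point of $P$ either adds that point to $Z$ or removes it from $P$. At all times $Z\subseteq P$ and $\gamma X\subseteq P$.

**Rounding.** By John's theorem, there is a centered ellipsoid $\mathcal E$ with $x_0+\mathcal E\subseteq P\subseteq x_0+d\mathcal E$. Query the points $x_0\pm v/2$, where $v$ ranges over the semi-axes of $\mathcal E$. If such a point $p$ is removed, at least half of $p+\frac12\mathcal E$ is removed with it. The volume of $P$ then falls by a fraction at least $\frac12(2d)^{-d}$, and we repeat.

Since $\gamma X\subseteq P$, after $O(\log(1/\gamma))$ repetitions all the points are accepted. Choose coordinates in which $2d\mathcal E$ is the unit ball $\mathbb B$. Now $P\subseteq\mathbb B$, because $0\in P$, and $Z$ contains a ball of radius $c_0=1/(4d^{3/2})$.

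**Sections.** Consider the $O(\log(1/\theta))$ coordinate hyperplanes $\Pi=\{x_j=\pm2^{-l}\}$ with $\theta/2\le2^{-l}\le1$. Let $o$ be the point of $\Pi$ nearest to the origin. Take a $\sqrt\theta$-net of the sphere in $\Pi$ with center $o$ and radius $5$. It has $O(\theta^{-(d-2)/2})$ points. If $\Pi$ is a single point, use that point as the net.

For each net point $p$, start with $\varrho=\infty$ and define

$$\Omega=\{x\in P\cap\Pi:\|x-p\|\le\varrho\},\qquad\Omega^+=P\cap(\Omega+\theta\mathbb B).$$

While $\Omega\ne\emptyset$, query the centroid $x$ of $\Omega^+$. If $x$ is accepted, let $a_p$ be its projection onto $\Pi$ and set $\varrho=\|a_p-p\|-2\theta$. This decreases $\varrho$.

Whether or not $x$ is accepted, the new $\Omega^+$ is a convex subset of the old one and excludes $x$. Its volume therefore falls by a constant factor. While $\Omega$ is nonempty, $\Omega^+$ contains a ball of radius $c_0\theta/2$, obtained by contracting the ball in $Z$ toward a point of $\Omega$. Hence the loop ends after $O(\log(1/\theta))$ queries.

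At the end, either $P\cap\Pi$ is empty, or for every net point we have $a_p\in\Pi\cap(Z+\theta\mathbb B)$ and

$$\|p-x\|\ge\|p-a_p\|-2\theta\quad\text{for all }x\in P\cap\Pi.\tag{8}$$

We claim that $P\cap\Pi\subseteq Z+4\theta\mathbb B$. This is clear if $\Pi$ is a point. Otherwise let $x\in P\cap\Pi$, let $y$ be its projection onto $\operatorname{conv}\{a_p\}$, and suppose $x=y+sv$ with $s>0$ and $\|v\|=1$.

Since $\|x-o\|\le1$, the ray from $x$ in direction $v$ meets the sphere at distance at least $4$ from $x$. Take a net point $p$ within $\sqrt\theta$ of the intersection. Then

$$\|p-x\|\le\langle v,p-x\rangle+\theta,\qquad\|p-a_p\|\ge\langle v,p-y\rangle=\langle v,p-x\rangle+s.$$

By (8), $s\le3\theta$, which proves the claim.

**Conclusion.** If $x\in P$ and $\|x\|_\infty\ge\theta$, then $tx$ lies in one of the sections for some $t\in[\frac12,1]$. Therefore $P\subseteq2Z+O(\theta)\mathbb B$. Since $2c_0\mathbb B\subseteq Z-Z$ and $0\in Z$, we get $P\subseteq\kappa(Z-\theta Z)$. ∎

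## C Proof of Lemma 3

The barrier $B_i$ is finite exactly on the interior of $C_i$ and is differentiable there. A point $u$ in the interior is the barycenter of the density proportional to $\exp\langle\nabla B_i(u),\cdot\rangle$ on $C_i$. We need two further properties.

First, if $U\subseteq C_i$ has centroid $u$, Jensen's inequality gives

$$B_i(u)\le\log(\operatorname{vol}C_i^0/\operatorname{vol}U).\tag{9}$$

Second, suppose a cut removes $u$. Take $y=\nabla B_i(u)$ in the definition of the new barrier $B_i^+$. Grünbaum's inequality gives

$$B_i^+(v)\ge B_i(u)+\langle\nabla B_i(u),v-u\rangle+0.4\quad\text{for all }v.\tag{10}$$

**Number of bad rounds.** The objective (5) is nonnegative and increases pointwise from round to round. Replacing some barriers by their linearizations at a minimizer preserves that minimizer. Thus (10) implies

$$V_{k+1}-V_k\ge0.4\sum_{i\text{ bad in round }k}w_i,$$

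where the weights are taken before the update.

At most $n_0$ blocks ever receive a positive weight. If $V_k\le\Delta/2$, the total weight in round $k$ is therefore at most

$$n_0w_0+\frac1{100\Gamma}\cdot\frac{\Delta/2}{0.4}=\frac{0.0225\,\Delta}\Gamma.$$

The multiplicative updates in round $k$ increase this bound by at most one percent. Hence, at all times,

$$\sum_iw_i\le\frac\Delta{40\Gamma}.\tag{11}$$

A block that has been bad $j$ times has weight $w_0(1+\frac1{100\Gamma})^{j-1}$. It follows that $j=O(\Gamma\log n_0)=O(\Lambda^2)$.

**Early stopping.** Let $Y_i=\{h_i:\|h_i\|\le2,\ m_i^R(h_i)\le8\Delta\}$. By (3), $f_i\le2\Delta$ on $2\gamma Y_i$. By (2), $f_i\le6\Delta$ on $-\gamma Y_i$. Consequently the set

$$U_i=\operatorname{conv}(\gamma Y_i\cup-\gamma Y_i)\times[6\Delta,8\Delta]$$

always lies in $C_i$. It has centroid $(0,7\Delta)$ and volume at least $\gamma^d\operatorname{vol}(C_i^0)/4$. In particular, (5) is finite at some feasible point. Being closed and coercive on its feasible set, it attains its minimum.

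Suppose that in the current round some $h^*$ satisfies $\bar G(h^*)+\sum_i\hat m_i(h_i^*)\le\Delta/4$. Put $h=(1-\beta)h^*$ and

$$t_i=(1-\beta)\hat m_i(h_i^*)+\begin{cases}7\beta\Delta,&w_i>0,\\ \beta b_i,&w_i=0,\end{cases}\qquad s_i=t_i+\Delta\|h_i\|^2.$$

This point is feasible for (5). We bound the three parts of its value.

- By (4), $\bar G(h)+\sum_it_i\le\Delta/4+8\beta n_0\Delta=0.29\Delta$.
- We have $\sum_is_i\le5\Delta$ and $\operatorname{Ent}(s)\le s\log(1+s/E_0)$. So the entropy term is at most $\Delta/20$.
- Applying (9) to $(1-\beta)(h_i^*,\hat m_i(h_i^*))+\beta U_i$ gives $B_i(h_i,t_i)\le\Gamma$ when $w_i>0$. By (11), the barrier term is at most $\Delta/40$.

The total is below $\Delta/2$, so cutting does not stop in this round. This proves the first assertion.

**Total size.** Suppose all rounds are completed. Since $\operatorname{Ent}$ is increasing, $s_i^k=t_i^k+\Delta\|h_i^k\|^2$, and so $\sum_is_i^k\le5\Delta$. Put $y_i^k=\sqrt{s_i^k+E_0}$.

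The Bregman divergence of $\operatorname{Ent}$ is bounded below by the inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Optimality in round $k$ and monotonicity of the objectives therefore give

$$\eta\|y^l-y^k\|^2\le V_l-V_k\qquad(l\ge k).$$

For any fixed length, the squared increments of $y$ over the dyadic intervals of that length sum to at most $\Delta/(2\eta)$. Every interval $[0,k]$ is a union of dyadic intervals of distinct lengths. As in the Rademacher–Menshov inequality, this yields

$$\sum_i\max_k|y_i^k-y_i^0|^2\le(1+\log_2T)^2\frac\Delta{2\eta}=O(\Lambda^3\Delta).$$

If block $i$ is ever bad, then $\max_ks_i^k\ge E_0$, and hence

$$\max_k\sqrt{s_i^k}\le3\max_k\big(y_i^k-\sqrt{E_0}\big)\le3\sqrt{s_i^0}+3\max_k|y_i^k-y_i^0|.$$

The numbers $\max_ks_i^k$ over these blocks thus sum to $O(\Lambda^3\Delta)$. Each block is bad $O(\Lambda^2)$ times, which completes the proof. ∎

## D Proof of Lemma 4

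**Weights.** Each root has weight at most $2/T$. A child created for a defect of size $s$ has weight at most $\omega_\nu s/(10\Delta)$. By Lemma 3, generation $1$ has total weight at most $\xi$.

The sizes at any node sum to at most $5\Delta$, so the total weight at least halves in each later generation. Thus the non-roots have total weight at most $2\xi$, and generation $R$ has total weight at most $\gamma\xi$. Together with Lemma 3, this gives

$$\sum_{\nu:\ i\text{ defective}}\omega_\nu\le4\xi\quad\text{for every }i,\qquad\sum_{\text{all defects}}\omega_\nu s\le12\xi\Delta.\tag{12}$$

Every unrepaired defect satisfies

$$s\le\min\{10\kappa\theta,2\xi\}\Delta.\tag{13}$$

This is immediate if $10\kappa\theta\le2\xi$. In the other case no root has a child, and (13) follows from the choice of the kept rounds.

**Decomposition.** Let $\bar h=\sum_\nu\omega_\nu h^\nu$. After the cancellations,

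$$\bar h_i=\sum_jc_jp_j-v_i,\qquad v_i=\kappa\theta\sum_{\text{unrepaired defects in block }i}\omega_\nu a'.$$

Each node contributes one pair $(c_j,p_j)$ to block $i$, unless it was created to repair that block. The pair is

- $(\kappa\omega_\nu,a)$ if block $i$ is defective;
- $(\omega_\nu/\gamma,\gamma h_i^\nu)$ if the node has generation $R$;
- $(\omega_\nu,h_i^\nu)$ otherwise.

For small $c_d$, we have $\sum_jc_j\le1+O(\xi)\le3$. Put $f_i^0=f_i-b_i$ and $\bar G^0=\bar G-\bar G(0)$. These functions are convex and vanish at zero. Therefore

$$4\big[(G+\phi)(z^+)-(G+\phi)(z)\big]\le\sum_\nu\omega_\nu\bar G^0(h^\nu)+\sum_i\sum_jc_jf_i^0(p_j)+\sum_if_i^0(-v_i).\tag{14}$$

**The first two sums.** By (P) and (12), defective blocks contribute $O(\xi\Delta)$.

At a non-root, (3) shows that any other block contributes at most $\omega_\nu(m_i^0(h_i^\nu)+r\|h_i^\nu\|^2)$. Since $h^\nu\in\mathcal S_0$, these terms and the $\bar G^0$ terms of the non-roots total $O(\xi\Delta)$.

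At a root, a block that is not bad satisfies $f_i^0(h_i^k)\le t_i^k-b_i+r\|h_i^k\|^2$. Moreover, (4) and $V_k\le\Delta/2$ give

$$\bar G^0(h^k)+\sum_i(t_i^k-b_i)\le-\Delta/2.$$

Omitting the bad blocks from this sum increases its weighted average by at most $4\xi\sum_ib_i\le4\xi\Delta$. Finally, $r\|h^k\|^2\le4r\le\Delta/50$. So the first two sums in (14) are at most $-0.48\Delta+O(\xi\Delta)$.

**The last sum.** Convexity and (2) give

$$f_i^0(-v_i)\le\tfrac1{100}f_i^0(-100v_i)\le0.03\,b_i+\tfrac1{100}f_i^0(200v_i)+10^4\|v_i\|^3.$$

For small $c_d$, the point $200v_i$ is a convex combination of $0$ and the points $a'$. By (P) and (12), the middle terms sum to $O(\xi\Delta)$. Hölder's inequality, (12) and (13) give

$$\sum_i\|v_i\|^3\le\kappa^3\theta^3(4\xi)^2\sum_{\text{unrepaired defects}}\omega_\nu\Big(\frac{2s}\Delta\Big)^{3/2}=O\Big(\theta^3\xi^3\sqrt{\min\{\theta,\xi\}}\Big).$$

By (7) and $\varepsilon<2\Delta$, the right side of (14) is at most $-0.45\Delta+O(c_d\Delta)$. This is at most $-\Delta/4$ when $c_d$ is small enough. ∎

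## E Proof of Theorems 1 and 2

Use the normalization of Section 4, so that $K=1/\varepsilon$. Let $q$ be the Taylor model in step 1. Then $-\nabla q(z)\in\partial G(z)$ and $\|\nabla\phi(z)-\nabla q(z)\|\le\frac12$. Since $\operatorname{dom}G$ has diameter at most $2$, the initial gap is at most $1$.

Under (7), Lemmas 3 and 4 show that each epoch multiplies the gap by at most $15/16$. There are thus $O(\log(2K))$ epochs. Each uses $O(\Lambda^4\theta^{-(d-2)/2})$ full passes and at most $T$ passes of $O(K^2)$ blocks.

Let $A$ be a large constant depending on $d$, and choose parameters as follows.

| Case | $k_0$ | $\theta$ |
|---|---|---|
| Theorem 1, $d\ge3$ | $AK^{1/\alpha_d}$ | $k_0^{-2/(d-2)}$ |
| Theorem 1, $d=2$ | $A$ | $\varepsilon/2$ |
| Theorem 2 | $AK^{2/7}$ | $1/2$ |

In each case we can take $T=O(k_0\log^5(2K))$ with $\xi\le1/k_0$, and then $\Lambda=O(\log(2K))$. The quantity $\theta^3\xi^3\sqrt{\min\{\theta,\xi\}}$ is at most $k_0^{-\alpha_d}$, $\varepsilon A^{-3}$ and $k_0^{-7/2}$, respectively. So (7) holds, and the stated counts follow. ∎

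## F Proof of Theorem 3

Take $H=D=1$ and $x^0=0$. The notation of this section is independent of Section 4.

The set $Q$ will be the convex hull of zero and a family of paths, one of which is good. Each stage of the good path is recorded at locations determined by its earlier stages. A checksum ensures that two paths sharing a block at distant locations differ in many earlier stages.

### F.1 Paths

Let $T=2^m$ be the least power of two larger than $k$. We allow the method $T-1$ passes. Put $u=Am$ for a large integer $A$ depending on $d$, and let $M_0$ be the least power of two with $M_0\ge200um$. Set

$$S=64duM_0\quad(d\ge4),\qquad S=64duM_0^2T\quad(d=3).$$

For $A$ large enough, $2^u\ge S$ and $u\ge4(\log_2M_0+2m)$.

Let $\mathbb F$ be the field with $2^u$ elements. A *codeword* lists the values, at $S$ fixed points, of a polynomial over $\mathbb F$ of degree less than $S/2$. Its *message* consists of the upper $S/4$ coefficients. Distinct codewords differ in more than $S/2$ places. As in secret sharing (Shamir, 1979), any $S/4$ symbols of a uniform codeword are uniform and independent of its message.

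A *path* is a sequence $\pi=(w_1,\dots,w_T)$ of codewords, with messages $\sigma_1,\dots,\sigma_T$. Stage $t$ has $S$ *cells* $(t,j)$, and cells are ordered lexicographically. Split $\sigma_t$ into a part $\sigma_{t,0}$ of $S\log_2M_0$ bits, parts $\sigma_{t,1},\dots,\sigma_{t,m-1}$ of $2S$ bits each, and unused bits.

The path assigns digits $c_0\in\{0,\dots,M_0-1\}$ and $c_1,\dots,c_{m-1}\in\{0,1\}$ to each cell. For each level $l\ge0$, divide the stages into consecutive intervals of length $2^l$.

- At level $0$, the part $\sigma_{t,0}$ lists the digits $c_0$ of the cells of stage $t+1$.
- At level $l\ge1$, consider an interval $I$. Interpolate $(\sigma_{t,l})_{t\in I}$ at fixed points by a polynomial of degree less than $2^l$ over the field with $2^{2S}$ elements. The upper half of its coefficients is the *checksum* of $I$. The lower half has $S2^l$ bits, which are the digits $c_l$ of the cells in the next interval.

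Digits in the first interval of each level are zero.

The *location* of a cell is $\lambda=c_0+M_0\sum_{l\ge1}2^{l-1}c_l$, an integer below $M=M_0T/2$. Its *label* consists of the locations of all earlier cells and the checksums of all intervals ending before its stage. Both depend only on messages of earlier stages. Once two paths differ in a label or a location, all their later labels differ.

We use the following consequence.

> **(C)** If two paths give a cell the same label and different digits $c_l$, then their codewords differ in at least $2^{l-1}$ earlier stages.

For $l=0$ this is immediate. For $l\ge1$, the difference of the two interpolating polynomials is nonzero and has degree less than $2^{l-1}$.

### F.2 The Optimization Problem

Distribute the bits of $\lambda$ cyclically among $d-2$ coordinates. This gives distinct points $\omega_\lambda\in[0,1]^{d-2}$ of a grid with spacing $\delta=2^{-\lceil(\log_2M)/(d-2)\rceil}$. Put $\theta=\delta^2/4$. If the highest digit in which $\lambda$ and $\lambda'$ differ is $c_l$, then

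$$\tfrac12\|\omega_\lambda-\omega_{\lambda'}\|^2\le8d\theta(M_02^l)^{2/(d-2)}\le\frac{\theta S2^l}{8u}.\tag{15}$$

The second inequality is where $d=3$ requires the larger value of $S$.

Define vectors in $\mathbb R^d$ by

$$p_\lambda=\big(1,\ \omega_\lambda,\ \tfrac12\|\omega_\lambda\|^2\big),\qquad q_\lambda=\big(\theta-\tfrac12\|\omega_\lambda\|^2,\ \omega_\lambda,\ -1\big).$$

Their norms are at most $d$, and

$$\langle q_\lambda,p_{\lambda'}\rangle=\theta-\tfrac12\|\omega_\lambda-\omega_{\lambda'}\|^2.$$

This equals $\theta$ for $\lambda=\lambda'$ and is at most $-\theta$ otherwise.

For each cell, each possible label, each of the $u$ bit positions and each bit value, introduce a block of size $d$. At cell $(t,j)$, a path *uses* the $u$ blocks given by its label and the bits of the symbol $w_t[j]$. It uses $L=TSu$ blocks in total.

Put $\rho=1/(2d\sqrt L)$. Let $x^\pi$ equal $\rho p_\lambda$ on each used block, where $\lambda$ is the location of its cell, and zero elsewhere. Define

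$$Q=\operatorname{conv}\big(\{0\}\cup\{x^\pi\}\big)\subseteq\{\|x\|\le\tfrac12\}.$$

Draw a uniform path $\pi^*$. Form a table with one entry in $\mathbb F$ for each triple (cell, label, location). On the triples of $\pi^*$, the entries are the symbols of $\pi^*$. All other entries are independent and uniform. A block has an *obstacle* at $\lambda$ if its bit value disagrees with the corresponding bit of the table entry at $\lambda$.

Set $r=\rho\theta S/(400L)$ and

$$W(x)=\max\Big\{0,\ \max_{\lambda\ne\lambda'}\tfrac12\langle q_\lambda+q_{\lambda'},x\rangle-r\Big\},$$

$$\tilde\phi_i(x)=\max\Big\{W(x),\ \max_{\lambda\text{ an obstacle of }i}\langle q_\lambda,x\rangle-5r\Big\}.$$

Let $\phi_i$ be $\zeta$ times the convolution of $\tilde\phi_i$ with a fixed smooth symmetric probability density, scaled to have support radius $r/d$. The known function $W$ plays the role of the wall in Bubeck et al. (2019), and local smoothing is used as in Agarwal & Hazan (2018).

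Since $\tilde\phi_i$ is $d$-Lipschitz, $\|\nabla^3\phi_i\|=O(\zeta/r^2)$. Assumption 1 therefore holds when $\zeta$ is a small constant times $r^2$. Jensen's inequality gives $\phi_i\ge\zeta\tilde\phi_i\ge0$.

Finally, put $v=\zeta\rho\theta S/8$. Let $g(x)$ be $-v/(L\rho)$ times the sum of the first coordinates of all blocks. Then $g(x^\pi)=-v$ for every path.

### F.3 Accurate Solutions Identify the Path

The path $\pi^*$ meets no obstacle. At each block of $x^{\pi^*}$, all the linear forms in the definition of $\tilde\phi_i$ are nonpositive, and they change by at most $r$ within the smoothing radius. Hence $\phi(x^{\pi^*})=0$ and $F^*\le-v$.

Consider the $L$ blocks obtained from those used by $\pi^*$ by flipping the bit value. Each has an obstacle at the location $\lambda$ of $\pi^*$. Let $q$ equal $q_\lambda$ on these blocks and zero elsewhere. Then

$$\phi(x)\ge\zeta(\langle q,x\rangle-5rL)=\zeta\langle q,x\rangle-v/10.$$

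Clearly $\langle q,x^{\pi^*}\rangle=0$. We claim that

$$\langle q,x^\pi\rangle\ge\rho\theta S/8\qquad\text{for every }\pi\ne\pi^*.\tag{16}$$

Find the first cell where the two paths differ in label or location. Later cells contribute zero. Earlier cells contribute nonnegative amounts, and every earlier stage with different codewords contributes at least $\rho\theta S/2$.

If there is no such cell, (16) follows because some codeword differs. If the labels differ at that cell, then it contributes zero and an earlier message differs, so (16) follows again.

Otherwise the labels agree and the locations differ, with highest differing digit $c_l$. By (C), earlier stages contribute at least $\rho\theta S2^l/4$. By (15), the cell itself contributes at least $-\rho\theta S2^l/8$. This proves (16).

Write the output as $\hat x=\sum_\pi y_\pi x^\pi$, with $y\ge0$ and $\sum_\pi y_\pi\le1$, using a fixed rule. By (16), $F(\hat x)\ge-v(y_{\pi^*}+0.1)$. Thus

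$$F(\hat x)-F^*\ge0.4v\qquad\text{unless }y_{\pi^*}>\tfrac12.\tag{17}$$

At most one path has weight above $\frac12$. Call it the *guess* of the method.

### F.4 The Guess Is Usually Wrong

Consider a query at $x$, and let $\lambda$ maximize $\langle q_\lambda,x\rangle$ over all locations. For $\lambda'\ne\lambda$ and $\|x'-x\|\le2r/d$,

$$\langle q_{\lambda'},x'\rangle-5r\le\tfrac12\langle q_\lambda+q_{\lambda'},x'\rangle-r\le W(x').$$

So $\phi_i$ near $x$ depends on only one table entry. We reveal that whole entry. A pass then reads at most $2u$ locations for each pair (cell, label).

Fix the random seed of the method. Say that *failure* occurs if, for some $t$, more than $S/4$ entries of stage $t$ of $\pi^*$ are read before pass $t$.

**An equivalent experiment.** Draw uniform messages $\sigma_1,\dots,\sigma_T$ and an independent uniform table. The messages determine the labels and locations of the path.

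Just before pass $t$, choose $w_t$ uniformly among the codewords with message $\sigma_t$ that agree with the path entries of stage $t$ already read. Write $w_t$ into the table. If more than $S/4$ of these entries have been read, record failure and leave the table unchanged. Stage $T$ is treated in the same way after the output is produced.

On outcomes without failure, this experiment gives the same probabilities to the path and transcript as the original one. Indeed, fix $\sigma_t$ and suppose $j\le S/4$ symbols of $w_t$ are read early. These symbols and their completion have probability

$$|\mathbb F|^{-j}\,|\mathbb F|^{-(S/4-j)}=|\mathbb F|^{-S/4},$$

which is the original conditional probability of $w_t$. Entries off the path are uniform in both experiments. In particular, the two failure probabilities agree.

In the new experiment, the queries of pass $t$ depend only on $\sigma_1,\dots,\sigma_{t-1}$ and on auxiliary randomness independent of all messages. The guess is likewise independent of $\sigma_T$. So it has the correct last message with probability at most $|\mathbb F|^{-S/4}\le\frac18$.

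**Probability of failure.** Fix a stage $t$. Let $a_l$ be the first stage of the level-$l$ interval preceding the one that contains $t$, or $0$ if there is none. Then

$$t-1=a_0\ge a_1\ge\dots\ge a_m=0,\qquad a_l-a_{l+1}\le2^{l+2}.$$

Fix $l$ with $a_l>0$, and consider the passes numbered in $(a_{l+1},a_l]$. Their queries depend only on messages before stage $a_l$ and on the auxiliary randomness.

Interpolation is a bijection, so the checksums and the digits generated by the messages are independent and uniform. The digits $c_0,\dots,c_l$ of stage $t$ come from intervals starting at or after $a_l$. They therefore remain independent and uniform when we condition on the auxiliary randomness, the messages before $a_l$, all checksums and all other digits.

Expose these digits one cell at a time. When a cell is reached, its label is already determined, and its location is uniform over $M_02^l$ values. The passes under consideration read at most $2u\cdot2^{l+2}$ locations under that label. Hence the cell is read in these passes with conditional probability at most

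$$8u/M_0\le1/(25m).$$

The number of such cells is dominated by a binomial variable with parameters $S$ and $1/(25m)$. It exceeds $S/(4m)$ with probability at most $(4e/25)^{S/(4m)}\le2^{-4m}$. A union bound over $t$ and $l$ shows that failure has probability at most $Tm2^{-4m}\le\frac18$.

### F.5 Conclusion

The guess is correct with probability at most $\frac14$. By (17), with probability at least $\frac34$ the error is at least $0.4v$. Up to constants depending on $d$,

$$v\asymp Lr^3\asymp\frac{\theta^3}{(Tu)^3\sqrt{TSu}}.$$

Up to logarithmic factors, $\theta$ equals $T^{-2/(d-2)}$, and $S$ equals $1$ for $d\ge4$ and $T$ for $d=3$. Since $T\le2k$, we get $v\ge c\,k^{-\alpha_d}/\log^C(2k)$.

For the unconstrained version, let $L_0$ be a Lipschitz constant of $g+\phi$ common to all instances. Add $\frac\mu2\operatorname{dist}(x,Q)^2$ to $g$ and remove the constraint. The new $g$ has Lipschitz gradient. Minimizers lie within $L_0/\mu$ of $Q$, so they have norm at most $1$ for large $\mu$. Projecting an output onto $Q$ increases its objective value by at most $L_0^2/(2\mu)$. Taking $\mu$ large enough that this is at most $v/10$ proves the same bound with a smaller constant. ∎
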